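# Exact and Efficient Selective Inference for the Noise Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

When the lasso selects a model, how much of the information about the noise variance does it use up? We show that for every design the answer is at most of order $k\log^2(2ep/k)$ out of a total of $2n$, where $k$ is the expected model size, and that this order is attained. What remains can be extracted without sampling. One additional quadratic program gives an estimator, and conditioning on a curve inside the selection event gives an exact pivot.

If the selected model contains the mean and $k\log^2(2ep/k)=o(n)$, the estimator and the confidence interval agree to first order with those of an oracle who observes the noise. For larger models, up to $k\log(2ep/k)=o(n)$, the interval has the smallest worst-case order of length that conditional validity allows. The construction applies to every procedure with polyhedral selection events.

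## 1 Introduction

Tests and intervals in linear regression are calibrated by the noise variance, which is usually estimated from the residuals. With more variables than observations, the only residuals available are those of a selected model. The selected variables were chosen partly because they fit the noise, so these residuals can be misleading.

To make this concrete, suppose that
$$y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
and let $\hat M$ be the support of the lasso solution
$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1$$
at a fixed $\lambda>0$. Take $X=I$, $\mu=0$ and $\sigma=1$, and choose $\lambda$ so that $k\ll n$ variables are selected on average. Each of them removes at least $\lambda^2\approx2\log(n/k)$ from the residual sum of squares, while the degrees-of-freedom correction accounts for one unit. The resulting bias exceeds the standard error by the time $k$ reaches $\sqrt n$.

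Lee (2015, Section 2.8.3) proposed to correct for selection by maximizing the likelihood of the residual conditional on the selection event, assuming that the selected model contains $\mu$. That estimate requires sampling from a Gaussian restricted to a polyhedron, and its accuracy was not analyzed. It is not clear in advance that it can be accurate, because conditioning discards whatever the selection event reveals about $\sigma$. We ask how much this is, and how to recover the rest.

### 1.1 Results for the Lasso

Our benchmark is the oracle estimate $\hat\sigma_*^2=\|\epsilon\|^2/n$. Let $\mathbb E|\hat M|\le k$ with $1\le k\le p$, and put $L=\log(2ep/k)$. The only assumption on $X$ is that its columns are in general position.

1. The selected model and signs carry Fisher information $O(kL^2)$ about $\log\sigma$, for every $\mu$.
2. Suppose $kL=o(n)$. When the selected model contains $\mu$, an explicit estimator satisfies
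$$\hat\sigma^2=\hat\sigma_*^2+O_P\big(\sigma^2\sqrt k\,L/n\big).$$
It is therefore efficient if $kL^2=o(n)$. So is Lee's conditional maximum likelihood estimate.
3. On the same event there is an exact conditional confidence interval of length $O_P\big(\sigma^2(n^{-1/2}+\sqrt k\,L/n)\big)$. If $kL^2=o(n)$, it is asymptotically the oracle interval.
4. For some designs the information is of order $\min(n,kL^2)$, and for some designs no conditionally valid interval has a smaller order of length.

### 1.2 Related Work

The scaled lasso estimates $\sigma$ to within $O_P(s\log p/n)$ of the oracle, where $s$ is the sparsity, under a compatibility condition on $X$ (Sun and Zhang, 2012). This gives efficiency for $s\log p=o(\sqrt n)$. It does not require the selected model to contain $\mu$, as we do. In exchange, our remainder involves the square root of the model size and needs no condition on the design. Theorem 4.4 interpolates between the two rates when some signal is omitted.

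Refitted cross-validation (Fan, Guo and Hao, 2012) is efficient for large models, but it needs independent rows and successful screening on each half of the sample. Dicker (2014) uses a Gaussian design. The guarantees of Chatterjee and Jafarov (2015) and Yu and Bien (2019) hold for general designs, with errors that depend on the $\ell_1$ norm of the signal. None of these methods gives exact inference conditional on a model selected from all the data.

We work in the conditional framework of Lee, Sun, Sun and Taylor (2016) and of Fithian, Sun and Taylor (2014), who introduced leftover Fisher information. For regression coefficients, conditioning is expensive. The usual intervals have infinite expected length (Kivaranovic and Leeb, 2021), and in proportional dimensions they are typically inflated by a factor of order $\sqrt n$ (Ota, 2027). Closest to our problem is Tian, Loftus and Taylor (2018). They show that for the square-root lasso the conditional law of the residual sum of squares is a truncated $\chi^2$, and they study the resulting estimator by simulation. Their reduction uses the scale invariance of the inactive constraints, which fails for the lasso.

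Several of our tools have precedents.

- Removing a normalizing constant by integration by parts goes back to Stein (1981). On restricted domains it underlies generalized score matching (Hyvärinen, 2007; Liu, Kanamori and Williams, 2022).
- Identity (3.7) is a polyhedral version of the second-order Stein formula (Bellec and Zhang, 2021).
- The use of entropy in a union bound follows Russo and Zou (2016).
- Densities along orbits are used in Monte Carlo methods (Liu and Sabatti, 2000; Rotskoff and Vanden-Eijnden, 2019).
- De, Nadimpalli and Servedio (2023) bound the derivative, under dilation, of the Gaussian measure of a polyhedron with $m$ facets by $O(\log m)$. Fisher information divides such derivatives by probabilities that are exponentially small here, so we need a different argument. Our lower bound borrows the random polytopes that they adapt from Nazarov (2003).

The new ingredient is a particular vector field, together with a proof that it differs little from the noise.

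### 1.3 Outline of Paper

Section 2 fixes notation and Section 3 constructs the vector field. Section 4 derives the information bound and the estimator, and Section 5 derives the pivot. In Section 6 we specialize to the lasso and state the lower bound. Section 7 collects extensions. Two longer proofs are in the Appendix.

## 2 Preliminaries

**Definition 2.1.** An *affine selection procedure* is a finite family of disjoint, nonempty, open polyhedra $\mathcal C_i=\{y:A_iy<b_i\}$, called cells, which cover $\mathbb R^n$ up to a null set. Each cell has an associated subspace $V_i$, the model selected on that cell.

Let $\hat\imath$ be the index of the cell containing $y$, and put $\hat V=V_{\hat\imath}$ and $\pi_i=\mathbb P(\hat\imath=i)$. We describe the complexity of the procedure by three numbers:

- $m$, a bound on the number of rows of every $A_i$;
- $k\ge1$, a bound on $\mathbb E\dim\hat V$;
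- $H=-\sum_i\pi_i\log\pi_i$, the entropy of the selection.

We write $P_V$ for the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. For $\gamma\ge0$, let
$$\mathcal E_\gamma=\{\|P_{\hat V}^\perp\mu\|\le\gamma\sigma\}.$$
Thus $\mathcal E_0$ is the event that the selected model contains the mean. An $O_P$ or $o_P$ statement "on $\mathcal E_\gamma$" refers to the error multiplied by the indicator of this event.

The score of $y$ for $\log\sigma$ is
$$T=\|\epsilon\|^2/\sigma^2-n,$$
which has variance $2n$. Since $\partial\log\pi_i/\partial\log\sigma=\mathbb E[T\mid\hat\imath=i]$, the Fisher information in the selection is
$$\mathcal I=\mathbb E\big(\mathbb E[T\mid\hat\imath]\big)^2.$$
Our constructions commute with rescaling, so we set $\sigma=1$ in the proofs.

## 3 A Vector Field Inside the Selection Event

In this section we fix one cell $\mathcal C=\{Ay<b\}$, with rows $a_l^T$ and model $V$. Let $s(y)=b-Ay$ be the vector of slacks.

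Without selection, we learn about $\sigma$ by dilating the residual $P_V^\perp y$. Inside $\mathcal C$, a dilation is stopped by the first constraint it meets. We therefore look for the direction closest to the residual along which each slack changes at a rate comparable to its own size. Fix $K>1$ and a center $\xi\in\mathbb R^n$, and for $y\in\overline{\mathcal C}$ define
$$W(y)=\operatorname*{argmin}_{w\in V^\perp}\ \|y-\xi-w\|^2\quad\text{subject to}\quad -s(y)\le Aw\le(K-1)s(y).\tag{3.1}$$
Our procedures use $\xi=0$, and every $\xi\in V$ gives the same field. Other centers appear only in the analysis. Because $w=0$ is feasible,
$$\|W\|^2\le\langle y-\xi,W\rangle.\tag{3.2}$$

The point $\rho=y-W$ is the point nearest to $\xi$ subject to
$$P_V\rho=P_Vy,\qquad 0\le s(\rho)\le Ks(y).$$
The KKT conditions for this problem read
$$\rho-\xi\in V+\sum_{l\in J}\alpha_la_l-\sum_{l\in J'}\alpha_la_l,\qquad\alpha_l\ge0,\tag{3.3}$$
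where $s_l(\rho)=Ks_l(y)$ for $l\in J$ and $s_l(\rho)=0$ for $l\in J'$. By Carathéodory's theorem, $J$ and $J'$ can be chosen disjoint, with $\{a_l\}_{l\in J\cup J'}$ linearly independent modulo $V$. We call such a pair a *basis* at $y$. Let $r(y)$ be the least value of $|J|$ over all bases, and put
$$D(y)=n-\dim V-Kr(y).$$

**Lemma 3.1.** *The field $W$ is piecewise affine and Lipschitz on $\overline{\mathcal C}$. For almost every $y$, all bases have $|J|=r(y)$, and*
$$\operatorname{div}W=D,\qquad \operatorname{tr}\big[(I-\nabla W)^2\big]=\dim V+K^2r.$$

*Proof.* Fix a pair $(J,J')$ as above. Let $B$ have as rows a basis of $V$, followed by the $a_l$ for $l\in J$ and then for $l\in J'$. Let $\Lambda$ be diagonal, with entries $1$, $K$ and $0$ on these three blocks.

Where $(J,J')$ is a basis, $\rho-\xi$ lies in the row space of $B$, and $B\rho-\Lambda By$ is constant. Hence $\rho$ is affine there, with Jacobian $B^+\Lambda B$. The multipliers are affine too, so this region is a closed polyhedron. Finitely many such regions cover the convex set $\overline{\mathcal C}$, which proves the first claim.

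Off the boundaries of these regions, $I-\nabla W=B^+\Lambda B$ for every basis at $y$. Since $BB^+=I$, this matrix has trace $\dim V+K|J|$, and its square has trace $\dim V+K^2|J|$. ∎

Let $\Psi_t$ be the flow of $W$, so that $\frac{d}{dt}\Psi_ty=W(\Psi_ty)$. The constraints in (3.1) give $|\dot s_l|\le Ks_l$ along the flow. No slack can therefore vanish in finite time, and $\Psi_t$ is a bijection of $\mathcal C$ for every real $t$. It also preserves $P_Vy$.

Liouville's formula extends from smooth to Lipschitz fields by mollification (see Ambrosio and Crippa, 2014). For Borel $g\ge0$ it states that
$$\int_{\mathcal C}g(\Psi_ty)\exp\Big(\int_0^tD(\Psi_uy)\,du\Big)dy=\int_{\mathcal C}g(y)\,dy.$$
Now define
$$S(y)=\frac{\langle y-\mu,W(y)\rangle}{\sigma^2}-D(y),\qquad w_y(t)=\exp\Big(-\int_0^tS(\Psi_uy)\,du\Big).\tag{3.4}$$
Applying Liouville's formula to $g$ times the Gaussian density gives
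$$\mathbb E[g(\Psi_ty)\,w_y(t);\mathcal C]=\mathbb E[g(y);\mathcal C].\tag{3.5}$$
We call a Borel set *invariant* if every $\Psi_t$ preserves it.

**Lemma 3.2.** *Let $\sigma=1$. If $G\subset\mathcal C$ is invariant, and $g$ is $C^1$ with $g$ and $\nabla g$ of polynomial growth, then*
$$\mathbb E[Sg;G]=\mathbb E[\langle W,\nabla g\rangle;G].\tag{3.6}$$
*In particular $\mathbb E[S;\mathcal C]=0$. Moreover,*
$$\mathbb E[S^2;\mathcal C]=\mathbb E\big[\|W\|^2+\operatorname{tr}[(\nabla W)^2];\mathcal C\big].\tag{3.7}$$

*Proof.* The fundamental theorem of calculus gives
$$g(\Psi_1y)w_y(1)-g(y)=\int_0^1\big(\langle W,\nabla g\rangle-Sg\big)(\Psi_ty)\,w_y(t)\,dt.$$
Taking expectations over $G$ and using (3.5) on both sides proves (3.6).

For (3.7), we claim that $y\mapsto y+tW(y)$ is a bi-Lipschitz bijection of $\mathcal C$ when $|t|$ is small. It is bi-Lipschitz and open because it is a small Lipschitz perturbation of the identity. It satisfies
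$$(1-|t|K)\,s(y)\le s(y+tW)\le(1+|t|K)\,s(y).$$
The first inequality shows that the image lies in $\mathcal C$. If $y_j+tW(y_j)$ converges to a point of $\mathcal C$, then $y_j$ converges, and the second inequality places its limit in $\mathcal C$. So the image is both open and closed in $\mathcal C$, and the claim follows.

Changing variables, we obtain for any Gaussian density $\varphi$ and all small $|t|$
$$\int_{\mathcal C}\varphi(y+tW)\det(I+t\nabla W)\,dy=\int_{\mathcal C}\varphi(y)\,dy.\tag{3.8}$$
When $\varphi$ is the density of $y$, the integrand on the left is
$$\varphi(y)\exp\Big(-tS-\tfrac{t^2}2\big(\|W\|^2+\operatorname{tr}[(\nabla W)^2]\big)+O(t^3)\Big).$$
Since $W$ grows at most linearly and $\nabla W$ is bounded, we may differentiate twice at $t=0$. This gives (3.7). ∎

If $\mu\in V$ and $\xi=0$, then $S=\langle y,W\rangle/\sigma^2-D$ involves no unknown except $\sigma$, and it has mean zero conditional on the selection. Setting it to zero gives our estimator:
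$$\boxed{\ \hat\sigma^2=\frac{\langle y,W(y)\rangle}{n-\dim\hat V-K\,r(y)}\ }\tag{3.9}$$
We define it arbitrarily if the denominator is not positive. It requires one solution of (3.1), on the observed cell. If no constraint binds, it is the usual residual mean square.

## 4 Recovering the Oracle Score

Unbiasedness alone says nothing about accuracy. In this section we show that $S$ is close to the oracle score $T$, provided that
$$K\ge8\log(2+m/k).\tag{4.1}$$
We now regard $W$, $r$, $D$ and $S$ as defined on all cells, with a center $\xi_i$ on cell $i$. For $\gamma\ge0$ put
$$\Theta=8H+20k+2\gamma^2.$$
The argument rests on the following lemma.

**Lemma 4.1.** *Let $\sigma=1$ and assume (4.1). Suppose that $\nu_i=\mu-\xi_i$ satisfies $\|\nu_i\|\le\gamma$ for all $i$, and put $R=\epsilon-W$. There is a random variable $Q$ such that*
$$\|R\|^2\le Q,\qquad|\langle\epsilon,R\rangle|\le Q,\qquad|\langle\nu_{\hat\imath},W\rangle|\le\gamma\sqrt{2Q},$$
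*and*
$$\mathbb E(n-D)\le\mathbb EQ\le\Theta.$$

We draw the consequences first and prove the lemma afterwards.

**Theorem 4.2.** *Under the assumptions of Lemma 4.1,*
$$\mathbb E(T-S)^2\le(K+1)\Theta.$$

*Proof.* Apply (3.6) with $g=T$ and with $g=1$, and sum over cells. This gives
$$\mathbb E[ST]=2\,\mathbb E\langle\epsilon,W\rangle=\mathbb E\langle\epsilon,W\rangle+\mathbb ED.$$
Combining this with $\mathbb ET^2=2n$, (3.7) and Lemma 3.1,
$$\begin{aligned}\mathbb E(T-S)^2&=\mathbb E\big[n-2\langle\epsilon,W\rangle+\|W\|^2\big]+\mathbb E\big[n-2D+\operatorname{tr}[(\nabla W)^2]\big]\\&=\mathbb E\|R\|^2+\mathbb E\big[\dim\hat V+K^2r\big].\end{aligned}$$
The first term is at most $\Theta$. The second is at most $K\,\mathbb E(n-D)\le K\Theta$. ∎

**Corollary 4.3.** *Let $h=\max(H,1)$. For every affine selection procedure and all $\mu$ and $\sigma$,*
$$\mathcal I\le270\,h\log(2+m/h).$$

*Proof.* The information does not depend on the subspaces. We may thus take $V_i=\{0\}$, $\xi_i=\mu$, $k=h$, and equality in (4.1). Since $\mathbb E[S\mid\hat\imath]=0$, we have $\mathcal I\le\mathbb E(T-S)^2\le28(K+1)h$. ∎

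The polyhedral shape matters here. A partition into a ball of probability $1/2$ centered at $\mu$ and its complement has entropy $\log2$ and information of order $n$.

**Theorem 4.4.** *Assume (4.1), and let $\delta\in(0,1)$ satisfy $\Theta\le\delta n/2$. Then the estimator (3.9) satisfies*
$$\mathbb P\left(\mathcal E_\gamma\ \text{ and }\ \frac{|\hat\sigma^2-\hat\sigma_*^2|}{\sigma^2}>\frac{4(\sqrt K+\gamma)\sqrt\Theta}{\delta n}\right)\le4\delta.$$

*Proof.* Take $\xi_i=P_{V_i}\mu$ on the cells that make up $\mathcal E_\gamma$, and $\xi_i=\mu$ on the others. Lemma 4.1 applies, and on $\mathcal E_\gamma$ the field is the one used in (3.9). There $\langle y,W\rangle=D+S+\langle\nu_{\hat\imath},W\rangle$, so when $D>0$,
$$\hat\sigma^2-\hat\sigma_*^2=\frac1D\Big[(S-T)+\langle\nu_{\hat\imath},W\rangle+T\,\frac{n-D}n\Big].$$
By Markov's inequality, outside an event of probability $4\delta$,
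$$(S-T)^2\le\frac{(K+1)\Theta}\delta,\qquad Q\le\frac\Theta\delta,\qquad T^2\le\frac{2n}\delta,\qquad n-D\le\frac\Theta\delta\le\frac n2.$$
The bracket is then at most $(\sqrt{K+1}+\sqrt2\,\gamma+1)\sqrt\Theta/\delta$ in absolute value, and $D\ge n/2$. Finally, $\sqrt{K+1}+1\le2\sqrt K$ because $K>5$. ∎

*Proof of Lemma 4.1.* Fix a cell $i$ and a set $J$ of its constraints. For any $y\in\mathbb R^n$, let $\rho^J(y)$ be the point nearest to $\xi_i$ subject to
$$P_{V_i}\rho=P_{V_i}y,\qquad s(\rho)\ge0,\qquad s_l(\rho)\le Ks_l(y)\ \ (l\in J).$$
Put $\rho^J=\mu$ if there is no such point. The constraints $s(\rho)\ge0$ do not involve $y$. Hence $\rho^J$ is a function of $P_U\epsilon$, where
$$U=V_i+\operatorname{span}(\nu_i)+\operatorname{span}\{a_l:l\in J\}$$
is a fixed subspace.

Let $U'=U+\operatorname{span}(\rho^J-\mu)$ and $\chi_{i,J}=\|P_{U'}\epsilon\|^2$. Given $P_U\epsilon$, the space $U'$ adds at most one fixed direction orthogonal to $U$. So $\chi_{i,J}$ is stochastically dominated by $\chi^2_{\dim U+1}$, and
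$$\mathbb E\,e^{\chi_{i,J}/4}\le2^{(\dim V_i+|J|+2)/2}.\tag{4.2}$$

Now take $i=\hat\imath$, and take $J$ from the first basis at $y$, in some fixed order, with $|J|=r$. By (3.3), $\rho=\rho^J$. Hence $R=\rho-\mu$ and $\nu=\nu_{\hat\imath}$ both lie in $U'$. Put
$$e=P_{U'}\epsilon,\qquad\chi=\|e\|^2,\qquad Q=\chi+\gamma^2.$$
Inequality (3.2) says that $\langle R+\nu,\epsilon-R\rangle\ge0$, and therefore $\langle R+\nu,e-R\rangle\ge0$. So $R$ lies in the ball whose diameter is the segment from $-\nu$ to $e$. It follows that
$$\|R\|\le\tfrac12\|e-\nu\|+\tfrac12\|e+\nu\|\le\sqrt Q,\qquad|\langle\epsilon,R\rangle|=|\langle e,R\rangle|\le Q,$$
$$|\langle\nu,W\rangle|=|\langle\nu,e-R\rangle|\le\gamma\|e+\nu\|\le\gamma\sqrt{2Q}.$$

It remains to bound $\mathbb EQ$, which is finite because $\chi\le\|\epsilon\|^2$. Let
$$Y=\frac\chi4+\log\pi_{\hat\imath}-\frac{\log2}2(\dim\hat V+2)-\frac{Kr}8.$$
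Bound $e^Y$ by the sum of the corresponding expressions over all pairs $(i,J)$. By (4.2) and (4.1),
$$\mathbb Ee^Y\le\sum_i\pi_i\big(1+\sqrt2\,e^{-K/8}\big)^m\le e^{\sqrt2\,k}.$$
Jensen's inequality gives $\mathbb EY\le\sqrt2\,k$. Since $k\ge1$, this implies
$$\mathbb EQ\le4H+10k+\gamma^2+\tfrac12K\,\mathbb Er.\tag{4.3}$$
On the other hand, $T-S=\langle\epsilon,R\rangle-(n-D)$ has mean zero, so
$$K\,\mathbb Er\le\mathbb E(n-D)=\mathbb E\langle\epsilon,R\rangle\le\mathbb EQ.\tag{4.4}$$
Substituting (4.4) into (4.3) gives $\mathbb EQ\le\Theta$. ∎

The last two displays explain why no assumption on the design is needed. By Stein's identity, each constraint in $J$ must on average contribute $K$ to the correlation between $R$ and the noise. By the union bound, a constraint chosen from $m$ candidates can contribute only a logarithm. Once $K$ exceeds that logarithm, the entropy of the selection must pay the difference, and so $J$ is small.

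## 5 A Pivot for the Noise Variance

The pivot for a regression coefficient is obtained by conditioning on a line through $y$. In this section we condition on the curve $t\mapsto\Psi_ty$, which never leaves the selection event.

Take $\xi=0$ and a cell $\mathcal C$ with $V\ne\mathbb R^n$. For $y\in\mathcal C$, the feasible set in (3.1) contains a neighborhood of zero in $V^\perp$. So $W(y)\neq0$ unless $y$ lies in the invariant null set $V\cap\mathcal C$. Off this set, (3.2) shows that $\|\Psi_ty\|$ is strictly increasing in $t$.

**Lemma 5.1.** *Let $\mathcal G$ be the $\sigma$-field of invariant sets. For almost every $y\in\mathcal C$, the integral $Z(y)=\int_{\mathbb R}w_y(t)\,dt$ is finite. The conditional law of the response given $\mathcal G$ is that of $\Psi_\tau y$, where $\tau$ has density $w_y/Z(y)$.*

For a candidate variance $v>0$, define
$$F_v(y)=\frac{\int_{-\infty}^0f_v(t)\,dt}{\int_{-\infty}^\infty f_v(t)\,dt},\qquad f_v(t)=\exp\Big(-\frac{\|\Psi_ty\|^2}{2v}+\int_0^tD(\Psi_uy)\,du\Big).$$

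**Theorem 5.2.** *Let $K>1$ and $\mu\in V\ne\mathbb R^n$. Then*
$$F_{\sigma^2}(y)\mid\{y\in\mathcal C\}\ \sim\ \operatorname{Unif}(0,1).$$
*For almost every $y$, the function $v\mapsto F_v(y)$ is continuous and strictly decreasing. Hence*
$$I(y)=\{v>0:\ \alpha/2\le F_v(y)\le1-\alpha/2\}\tag{5.1}$$
*is an interval, and it covers $\sigma^2$ with conditional probability exactly $1-\alpha$.*

*Proof.* Since $W\perp\mu$, we have $w_y(t)=f_{\sigma^2}(t)/f_{\sigma^2}(0)$. By Lemma 5.1, $F_{\sigma^2}(y)$ is the conditional distribution function of $\|y\|$ given $\mathcal G$, evaluated at the observed value. This distribution is continuous, so $F_{\sigma^2}(y)$ is uniform given $\mathcal G$, and therefore given the cell.

The function $f_v$ increases with $v$. Applying Lemma 5.1 with $\sigma^2=1,2,\dots$ thus shows that, for almost every $y$, all the integrals are finite. They are continuous in $v$ by dominated convergence. Finally, $f_v(t)/f_v(0)$ is strictly decreasing in $v$ for $t<0$ and strictly increasing in $v$ for $t>0$. ∎

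*Proof of Lemma 5.1.* The function $g_0=2\langle y,W\rangle e^{-\|y\|^2}$ is positive almost everywhere. It is the derivative of $-e^{-\|y\|^2}$ along the flow, so $\int g_0(\Psi_ty)\,dt\le1$. By (3.5),
$$\mathbb E[g_0Z;\mathcal C]=\int\mathbb E[g_0(\Psi_{-t}y);\mathcal C]\,dt\le1,$$
and so $Z<\infty$ almost everywhere.

Definition (3.4) gives $w_y(t+u)=w_y(t)\,w_{\Psi_ty}(u)$, and hence $Z(\Psi_ty)=Z(y)/w_y(t)$. For bounded Borel $g\ge0$, it follows that
$$\bar g(y)=\frac1{Z(y)}\int g(\Psi_ty)\,w_y(t)\,dt$$
is constant along orbits. For invariant $G\subset\mathcal C$, another application of (3.5) gives
$$\mathbb E[\bar g;G]=\int\mathbb E\Big[\frac{g(y)}{Z(\Psi_{-t}y)};G\Big]dt=\mathbb E\Big[g(y)\int\frac{w_y(-t)}{Z(y)}\,dt;G\Big]=\mathbb E[g;G].$$
Thus $\bar g=\mathbb E[g\mid\mathcal G]$ on $\mathcal C$. ∎

Conditioning on a curve fixes all but one of the $n$ coordinates of the data. The next theorem shows that it nevertheless retains nearly all the information about $\sigma$ when $K\Theta=o(n)$. The theorem also covers the conditional maximum likelihood estimate $\hat\sigma^2_{\rm ML}$, defined as the root $v$ of
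$$\mathbb E_{N(0,vI)}\big[\|P_{\hat V}^\perp y\|^2\ \big|\ \hat\imath,\,P_{\hat V}y\big]=\|P_{\hat V}^\perp y\|^2.\tag{5.2}$$

**Theorem 5.3.** *Consider a sequence of problems satisfying (4.1), with $K\le n$ and $\Theta=8H+20k=o(n)$. The following hold on $\mathcal E_0$.*

*(a) The interval (5.1) satisfies*
$$\sup_{v\in I}|v/\sigma^2-1|=O_P\big(\sqrt{n+K\Theta}\,/\,n\big).$$

*(b) If $K\Theta=o(n)$, the endpoints of $I$ are*
$$\hat\sigma_*^2\pm\Phi^{-1}(1-\alpha/2)\,\sigma^2\sqrt{2/n}+o_P(\sigma^2n^{-1/2}).$$
*In that case $\hat\sigma^2_{\rm ML}$ exists outside an event of vanishing probability, and it equals $\hat\sigma_*^2+o_P(\sigma^2n^{-1/2})$.*

The proof is in Appendix A.1.

## 6 Application to the Lasso

In this section we compute the complexity parameters of the lasso, and then show that the resulting rates cannot be improved.

### 6.1 Estimates and Intervals

Let $X$ be in general position. The lasso solution is then unique (Tibshirani, 2013). Up to a null set, the event that it has a given support $M$ and given signs is the open polyhedron on which the KKT inequalities hold strictly (Lee, 2015, Section 2.3). There are $|M|$ active constraints and $2(p-|M|)$ inactive ones. So the lasso is an affine selection procedure, with $m=2p$ and $V=\operatorname{col}(X_M)$.

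The active constraints involve only $P_Vy$, and the inactive ones involve only $P_V^\perp y$. Conditioning on $P_{\hat V}y$ in (5.2) therefore has no effect, and $\hat\sigma^2_{\rm ML}$ is the estimate proposed by Lee.

**Corollary 6.1.** *Let $\mathbb E|\hat M|\le k$ with $1\le k\le p$. Put $L=\log(2ep/k)$ and $K=8L$. For any $X$ in general position and any $\lambda$, $\mu$ and $\sigma$:*

*(a) $\mathcal I\le180\,kL^2$.*

*(b) If $kL+\gamma^2=o(n)$, then on $\mathcal E_\gamma$,*
$$\frac{\hat\sigma^2-\hat\sigma_*^2}{\sigma^2}=O_P\left(\frac{\sqrt k\,L+\gamma\sqrt{kL}+\gamma^2}{n}\right).$$

*(c) If $kL=o(n)$, then on $\mathcal E_0$ the interval (5.1) has length $O_P\big(\sigma^2(n^{-1/2}+\sqrt k\,L/n)\big)$.*

*(d) If $kL^2=o(n)$, the conclusions of Theorem 5.3(b) hold.*

*Proof.* Let $p_j=\mathbb P(j\in\hat M)$. The entropy of $\operatorname{sign}\hat\beta_j$ is at most $p_j\log(2e/p_j)$, which is a concave increasing function of $p_j$. Subadditivity of entropy gives $H\le kL$, and hence $\Theta\le20kL+2\gamma^2$. Condition (4.1) holds because $2+2p/k\le2ep/k$.

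Part (a) follows from $\mathcal I\le\mathbb E(T-S)^2$ and Theorem 4.2 with $\xi_i=\mu$. The other parts follow from Theorems 4.4 and 5.3. ∎

If no bound on the model size is known, $K=8\log(2ep)$ is always allowed. The corollary then holds with $\log(2ep)$ in place of $L$. Part (b) shows how the estimator responds to omitted signal. The remainder is of order $\sqrt k\,L/n$ as long as $\gamma^2\le L$, and it reaches the familiar order $kL/n$ only at $\gamma^2\asymp kL$.

For $X=I$, the example of the introduction, the program (3.1) separates over coordinates:
$$W_j=\operatorname{sign}(y_j)\min\big\{|y_j|,\ (K-1)(\lambda-|y_j|)_+\big\},\qquad r=\#\{j:\ (1-1/K)\lambda<|y_j|<\lambda\}.$$
The estimator tapers the residuals of the variables that were almost selected, and it charges $K$ degrees of freedom for each.

### 6.2 Optimality

**Theorem 6.2.** *For every $\eta\in(0,1)$ there are $c,q_0>0$ with the following property. Let $k\ge1$, $q\ge q_0$ and $n\ge\max(k\log q,\log^3q)$ be integers, and let $p=k(q+1)$, $\lambda=1$ and $\mu=0$. Each statement below holds for some $n\times p$ design in general position, with column norms within $\eta$ of $1$ and with $\mathbb E|\hat M|\le k$ at $\sigma=1$.*

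*(a) At $\sigma=1$, we have $\mathcal I\ge c\min(n,k\log^2q)$.*

*(b) If an interval $I'(y)$ satisfies $\mathbb P_\sigma(\sigma^2\in I'\mid\hat M)\ge1-\alpha$ for all $\sigma$, then*
$$\mathbb P_{\sigma=1}\left(\operatorname{length}(I')\ge c\Big(\frac1{\sqrt n}+\frac{\sqrt k\log q}n\Big)\right)\ge1-2\alpha-\eta.$$

The proof is in Appendix A.2. Here $\log q\asymp L$, so the bounds match Corollary 6.1. Thus $kL^2\asymp n$ is the threshold beyond which conditional inference cannot match the oracle for all designs. Part (b) asks only for validity given $\hat M$. Conditioning on the signs and on the curve therefore costs nothing in the worst-case rate.

## 7 Extensions

### 7.1 Other Selection Procedures

The proof of Corollary 6.1 uses only the entropy of the selection and the number of constraints. It applies equally to the elastic net and to nonnegative least squares. Marginal screening of $k$ variables and $k$ steps of orthogonal matching pursuit have at most $(2p)^k$ cells, each with $O(kp)$ constraints (Lee, 2015, Section 3.2). When ties have probability zero, the same rates hold for them with $L$ replaced by $\log(2p)$.

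For any of these procedures, if $\sigma$ is known, then $1-F_{\sigma^2}(y)$ is an exact selective p-value for the goodness-of-fit hypothesis $\mu\in\hat V$.

### 7.2 A Single Selection Event

The bounds of Section 4 are averages over the selected model. There is also a bound for each individual event, which does not require the rest of the partition to be polyhedral.

**Proposition 7.1.** *Let $\sigma=1$, and let $\mathcal C$ be an open polyhedron with $m$ constraints and $\mathbb P(y\in\mathcal C)\ge e^{-h}$, where $h\ge\max(1,\dim V)$. Take $\xi=\mu$ and $K\ge8\log(2+m/h)$. Then*
$$\mathbb E[r\mid\mathcal C]\le27h,\qquad\mathbb E[S^2\mid\mathcal C]\le2n+27K^2h,\qquad\operatorname{Var}\big(\|\epsilon\|^2\mid\mathcal C\big)\ge2n-33K^2h.$$

*Proof.* The derivation of (4.3), with Jensen's inequality applied conditionally on $\mathcal C$, gives
$$\mathbb E[Q\mid\mathcal C]\le14h+\tfrac12K\,\mathbb E[r\mid\mathcal C].\tag{7.1}$$
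We need a substitute for (4.4). Let $t_0=-1/(K+1)$, and let $\varphi$ in (3.8) be the density of $N(\mu,(1+t_0)^2I)$. Since $\|W\|\le\|\epsilon\|$, the left side of (3.8) is analytic in the complex disc $|t|<1/3$. So (3.8) holds at $t_0$.

We have $\epsilon+t_0W=(1+t_0)(\epsilon+R/K)$. The Jacobian in the proof of Lemma 3.1 gives
$$\det(I+t_0\nabla W)=(1+t_0)^n(1+1/K)^{\dim V}2^r.$$
Also $\|\epsilon+R/K\|^2\le\|\epsilon\|^2+2.2\,Q/K$, because $K>5.5$. The right side of (3.8) is at most one, and hence $\mathbb E[2^re^{-1.1Q/K};\mathcal C]\le1$. By Jensen's inequality,
$$\log2\cdot\mathbb E[r\mid\mathcal C]\le h+1.1\,\mathbb E[Q\mid\mathcal C]/K.$$
Together with (7.1), this gives $(\log2-0.55)\,\mathbb E[r\mid\mathcal C]\le3.8h$, which is the first claim.

For the rest, take all moments conditionally on $\mathcal C$. By (3.2) and (3.6), $\mathbb E\|W\|^2\le\mathbb ED$. Then (3.7) and Lemma 3.1 give
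$$\mathbb ES^2\le\mathbb ED+n-\dim V+(K^2-2K)\,\mathbb Er,$$
which proves the second claim. Finally $\operatorname{Cov}(T,S)=2\,\mathbb ED$, so
$$\operatorname{Var}T\ge4\,\mathbb ED-\mathbb ES^2\ge2n-2\dim V-(K^2+K)\,\mathbb Er.\qquad∎$$

### 7.3 Other Covariance Parameters

The score for a covariance parameter, such as an autocorrelation, is a centered quadratic form in the whitened noise. Corollary 4.3 extends to all such scores.

**Proposition 7.2.** *Let $\sigma=1$ and $h=\max(H,1)$. For every symmetric matrix $\Gamma$ of operator norm at most one,*
$$\operatorname{Var}\big(\mathbb E[\epsilon^T\Gamma\epsilon\mid\hat\imath]\big)\le1080\,h\log(2+m/h).$$

*Proof.* Suppose first that $\Gamma$ is an orthogonal projection, and condition on $(I-\Gamma)\epsilon$. On almost every slice, the cells induce an affine selection procedure whose entropy $H'$ satisfies $\mathbb EH'\le H$. Theorem 4.2, with trivial subspaces and $k=h$, bounds the information on the slice by $(K+1)(8H'+20h)$. Averaging and applying conditional Jensen gives the claim with constant $270$.

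In general, the spectral theorem gives $\Gamma=\int_0^1(\mathbf 1\{\Gamma>t\}-\mathbf 1\{\Gamma<-t\})\,dt$. Minkowski's inequality then costs a factor of four. ∎

## 8 Conclusion

Conditioning on an affine selection event can remove most of the information about a regression coefficient, but it removes little about the noise variance. For the lasso, the loss is negligible on every design until $k\log^2(2ep/k)$ is comparable to $n$. Replacing the residual by its projection (3.1) recovers the remaining information, both for estimation and for exact inference.

Exactness requires Gaussian noise and a selected model that contains the mean, and the lasso results treat $\lambda$ as fixed. The estimator needs one convex quadratic program. The exact interval needs the solution of a piecewise linear differential equation, and we have not bounded the number of pieces that it visits.

## A Appendix

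### A.1 Proof of Theorem 5.3

Take $\xi_i=\mu$ on every cell. On $\mathcal E_0$ this gives the field used by the procedure. Cells with $V_i=\mathbb R^n$ have total probability at most $k/n\to0$ and can be ignored.

Let $\mathcal F$ be either the invariant $\sigma$-field $\mathcal G$ or its sub-$\sigma$-field generated by $(\hat\imath,P_{\hat V}y)$. By (3.6),
$$\mathbb E[Sf(T)\mid\mathcal F]=2\,\mathbb E[\langle\epsilon,W\rangle f'(T)\mid\mathcal F].\tag{A.1}$$
We use regular conditional distributions. By separability and bounded convergence, (A.1) then holds almost surely for all $C^1$ functions $f$ with $f$ and $f'$ bounded. From (3.2) and Lemma 4.1,
$$\langle\epsilon,W\rangle\ge0,\qquad\mathbb E|\langle\epsilon,W\rangle-n|\le\sqrt{2n}+\Theta=o(n).\tag{A.2}$$

Changing the variance from $1$ to $v$ tilts the conditional law of $T$ by $e^{\theta T}$, where $\theta=(1-1/v)/2$. On $\mathcal E_0$, both $\|y\|^2$ and $\|P_{\hat V}^\perp y\|^2$ differ from $T$ by $\mathcal F$-measurable quantities. So for the first choice of $\mathcal F$, the pivot $F_v(y)$ is the tilted distribution function at the observed $T$. For the second, (5.2) equates the tilted mean with the observed $T$.

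**Part (a).** Put $\Xi=\sqrt{n+K\Theta}$. Then $\Xi=o(n)$, and Theorem 4.2 gives $\mathbb E|S|\le2\Xi$. Given an interval of length $\ell$, choose $f$ with $|f|\le\ell$, $f'\ge0$, and $f'=1$ on the interval. Equations (A.1) and (A.2) give
$$\sup_x\mathbb P\big(T\in[x,x+\ell]\mid\mathcal G\big)\le\frac\ell n\,\mathbb E\big[|S|\mid\mathcal G\big]+\mathbb P\big(\langle\epsilon,W\rangle<n/2\mid\mathcal G\big).$$
Fix $\eta\in(0,1/6)$ and take $\ell=\eta^2n/\Xi$. By Markov's inequality, the supremum is at most $\eta$ outside an event of probability $2\eta+o(1)$. By Theorem 5.2, $F_1\in[2\eta,1-2\eta]$ on $\mathcal E_0$ outside an event of probability $4\eta$.

When both hold, the conditional law gives mass at least $\eta$ to each of $(-\infty,T-\ell)$ and $(T+\ell,\infty)$. Therefore $F_v\le e^{-\theta\ell}/\eta$ for $\theta>0$, and $1-F_v\le e^{-|\theta|\ell}/\eta$ for $\theta<0$. Every $v\in I$ thus satisfies
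$$|1-1/v|\le\frac{2\,\Xi}{\eta^2n}\log\frac2{\alpha\eta}.$$
Since $\Xi=o(n)$ and $\eta$ is arbitrary, this proves (a).

**Part (b).** Let $\tilde T=T/\sqrt{2n}$, and let $\mathcal L$ be its conditional law given $\mathcal F$. For continuous $g:\mathbb R\to[0,1]$, Stein's equation $f'(x)-xf(x)=g(x)-\int g\,d\Phi$ has a $C^1$ solution with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). By (A.1),
$$\mathbb E\big[f'(\tilde T)-\tilde Tf(\tilde T)\mid\mathcal F\big]=\mathbb E\Big[\Big(1-\frac{\langle\epsilon,W\rangle}n\Big)f'(\tilde T)-\frac{T-S}{\sqrt{2n}}f(\tilde T)\ \Big|\ \mathcal F\Big].$$
Take the supremum over $g$, and use (A.2) and Theorem 4.2. This gives
$$\mathbb E\,d_{\rm TV}\big(\mathcal L,N(0,1)\big)\le\frac{2(\sqrt{2n}+\Theta)}n+\sqrt{\frac{(K+1)\Theta}n}\longrightarrow0.$$

For each fixed $a$, the moment $\mathbb Ee^{a|\tilde T|}$ is bounded for large $n$, so $\int e^{a|x|}d\mathcal L=O_P(1)$. Let $\mathcal L_\vartheta$ be $\mathcal L$ tilted by $e^{\vartheta x}$. By Cauchy–Schwarz, for each fixed $\vartheta$ the law $\mathcal L_\vartheta$ converges to $N(\vartheta,1)$ in total variation, and its mean converges to $\vartheta$, both in probability.

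The mean and the distribution function of $\mathcal L_\vartheta$ are continuous and monotone in $\vartheta$, so their convergence is uniform on compact sets of $\vartheta$. Since $\tilde T=O_P(1)$, the confidence limits occur at
$$\vartheta=\tilde T\pm\Phi^{-1}(1-\alpha/2)+o_P(1),$$
and the root of (5.2) occurs at $\vartheta=\tilde T+o_P(1)$. Finally $\vartheta=(1-1/v)\sqrt{n/2}$, so $v=1+\vartheta\sqrt{2/n}+O_P(1/n)$, while $\hat\sigma_*^2=1+\tilde T\sqrt{2/n}$. ∎

### A.2 Proof of Theorem 6.2

We build a design on which the selected model reports $k$ noisy threshold measurements of the norm of $y$. Below, $c_1$ and $C$ are positive absolute constants whose values may change, and $q_0$ is large.

**The design.** Let $d=n-k\ge n/2$ and write $y=(u,t)\in\mathbb R^d\times\mathbb R^k$. Define $\tau$ by $1-\Phi(\tau)=1/q$, so that $\log q\le\tau^2\le2\log q$. Draw independent vectors $a_{gl}\sim N(0,I_d/d)$ for $1\le g\le k$ and $1\le l\le q$. For small $\delta>0$, take the columns
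$$x_{g0}=\Big(0,\ \frac{e_g}{1-\delta\tau}\Big),\qquad x_{gl}=(\delta a_{gl},\ e_g).$$
Let $z_g=\operatorname{sign}t_g$, $\kappa_{g0}=\tau$ and $\kappa_{gl}=z_g\langle a_{gl},u\rangle$. Let $l_g$ maximize $\kappa_{gl}$ over $0\le l\le q$. We claim that for almost every $y$, and all sufficiently small $\delta$, the lasso selects
$$M^*(y)=\{(g,l_g):|t_g|>1\}$$
with signs $z_g$.

To check this, solve the KKT equalities for this model and these signs. The Gram matrix is $I+O(\delta)$, so the coefficients are $t_g-z_g+O(\delta)$, which have the required signs. The residual $\hat e$ has first block $u+O(\delta)$. If $|t_g|<1$, then $\langle x_{gl},\hat e\rangle\to t_g\in(-1,1)$. If $|t_g|>1$, the equality $z_g\langle x_{gl_g},\hat e\rangle=1$ gives, for $l\ne l_g$,
$$z_g\langle x_{gl},\hat e\rangle=1-\delta(\kappa_{gl_g}-\kappa_{gl})+O(\delta^2)\in(0,1).$$
So all the KKT inequalities are strict, which proves the claim.

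Strict inequalities survive small perturbations of $X$, and designs in general position are dense. For almost every choice of the $a_{gl}$, there is thus a sequence of designs in general position, with column norms tending to one, along which $\mathbb P(\hat M\ne M^*)\to0$. Along it, $\mathbb E|\hat M|\to k\,\mathbb P(|t_1|>1)<k$. We prove the required moment inequalities for $M^*$, averaged over the $a_{gl}$. They then hold for some fixed $a_{gl}$, and they pass to $\hat M$, with slightly worse constants, by dominated convergence.

**What the model reveals.** Let $\omega=\|u\|^2/d$ and $N_g=\mathbf 1\{(g,0)\in M^*\}$, and let $\bar N$ be the average of the $N_g$. Given $u$, the $N_g$ are independent Bernoulli variables with mean
$$\psi(\omega)=\mathbb P(|t_1|>1)\,\Phi(\tau/\sqrt\omega)^q.$$
This function is decreasing. On the window $\Omega=[1-\tau^{-2},1+\tau^{-2}]$ we have $\tau^2/\omega=\tau^2+O(1)$. Mills' ratio then gives $q(1-\Phi(\tau/\sqrt\omega))\asymp1$ and $q\,\Phi'(\tau/\sqrt\omega)\asymp\tau$. Hence
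$$c_1\tau^2\le-\psi'(\omega)\le C\tau^2\qquad(\omega\in\Omega).\tag{A.3}$$

**Part (a).** Put $\zeta=\psi(1)-\bar N$. Since $0\le\psi\le1$, (A.3) gives $|\psi(\omega)-\psi(1)|\le C\tau^2|\omega-1|$ for all $\omega$. Thus
$$\mathbb E\zeta^2\le C(1/k+\tau^4/n).$$
The window has half-width at least $n^{-1/3}/2$, which is much larger than the standard deviation of $\omega$. By monotonicity of $\psi$ and (A.3),
$$\mathbb E\big[\zeta(\|u\|^2-d)\big]\ge c_1\tau^2d\;\mathbb E[(\omega-1)^2;\ \omega\in\Omega]\ge c_1\tau^2.$$
Each $N_g$ depends on $t$ only through $t_g$, so $|\mathbb E[\zeta(\|t\|^2-k)]|\le\sqrt2$. Hence $\mathbb E[\zeta T]\ge c_1\tau^2$. Because $\zeta$ is a function of the model, Cauchy–Schwarz shows that the average information in the model is at least
$$\frac{(\mathbb E[\zeta T])^2}{\mathbb E\zeta^2}\ge c_1\min(n,k\tau^4).$$
Adding the signs can only increase the information.

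**Part (b).** Let $\hat\omega\in\Omega$ minimize $|\psi(\hat\omega)-\bar N|$, and let $\omega_0$ be the point of $\Omega$ nearest to $\omega$. By (A.3), $|\hat\omega-\omega_0|\le C|\bar N-\psi(\omega)|/\tau^2$. The variable $\Delta=\|y\|^2-k-d\hat\omega$ therefore satisfies
$$|\Delta|\le\big|\|t\|^2-k\big|+d|\omega-\omega_0|+\frac{Cn}{\tau^2}|\bar N-\psi(\omega)|.$$

We bound each term in the subexponential norm $\|Y\|_*=\inf\{a:\mathbb Ee^{|Y|/a}\le2\}$. The first has norm at most $C\sqrt k$. The bound $\mathbb P(|\chi^2_d-d|>x)\le2e^{-\min(x^2/d,\,x)/8}$ gives
$$\mathbb P(d|\omega-\omega_0|>x)\le2e^{-x/(8\tau^2)},$$
so the second has norm at most $C\tau^2$. By Hoeffding's inequality, the third has norm at most $Cn/(\tau^2\sqrt k)$. The assumptions on $n$ imply $k\tau^2\le2n$ and $\sqrt k\,\tau^4\le4n$, so altogether $\|\Delta\|_*\le Cn/(\tau^2\sqrt k)$.

If $\sqrt k\,\tau^2<\sqrt n$, we use $\Delta=T$ instead, which has norm at most $C\sqrt n$. In either case $\|y\|^2-\Delta$ is a function of the model. By Jensen's inequality, a small enough $c=c(\eta)$ makes
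$$\theta=c\big(n^{-1/2}+\sqrt k\log q/n\big)$$
satisfy $\theta<1/4$ and $\mathbb Ee^{\theta|\Delta|}\le1+\eta/2$. Fix a design for which $\mathbb Ee^{\theta|\Delta|}\le1+\eta$, with $\Delta$ now computed from $\hat M$.

Let $v=1/(1-2\theta)$. Given $\hat M$, the law of $y$ at variance $v$ has density $e^{\theta\Delta}/\mathbb E[e^{\theta\Delta}\mid\hat M]$ with respect to its law at variance $1$. The total variation distance between these laws is at most $\mathbb E[\,|e^{\theta\Delta}-1|\mid\hat M]$, whose expectation is at most $\eta$. Conditional validity at $v$ thus gives
$$\mathbb P_{\sigma=1}(v\in I')\ge1-\alpha-\eta.$$
Also $\mathbb P_{\sigma=1}(1\in I')\ge1-\alpha$. An interval containing both points has length at least $v-1\ge\theta$. ∎

## References

Ambrosio, L. and Crippa, G. (2014). Continuity equations and ODE flows with non-smooth velocity. *Proc. Roy. Soc. Edinburgh A* 144.

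Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Chatterjee, S. and Jafarov, J. (2015). Prediction error of cross-validated Lasso. arXiv:1502.06291.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

De, A., Nadimpalli, S. and Servedio, R. A. (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. R. Stat. Soc. B* 74.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Hyvärinen, A. (2007). Some extensions of score matching. *Comput. Statist. Data Anal.* 51.

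Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *J. Amer. Statist. Assoc.* 116.

Lee, J. D. (2015). *Selective Inference and Learning Mixed Graphical Models*. PhD thesis, Stanford University. arXiv:1507.00039.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44.

Liu, J. S. and Sabatti, C. (2000). Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. *Biometrika* 87.

Liu, S., Kanamori, T. and Williams, D. J. (2022). Estimating density models with truncation boundaries using score matching. *J. Mach. Learn. Res.* 23.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer.

Ota, H. (2027). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

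Rotskoff, G. M. and Vanden-Eijnden, E. (2019). Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. *Phys. Rev. Lett.* 122.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* 99.

Tian, X., Loftus, J. R. and Taylor, J. E. (2018). Selective inference with unknown variance via the square-root lasso. *Biometrika* 105.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* 7.

Yu, G. and Bien, J. (2019). Estimating the error variance in a high-dimensional linear model. *Biometrika* 106.
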